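# The Price of an Unknown Prior in Nested Model Selection – A Lower Bound and a Rule that Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the 0-1 loss consistency results of Mukhopadhyay and Ghosh can be improved, for nested orthogonal normal models with known error variance. Require the probability of overfitting by $k$ or more dimensions to be $O(e^{-\gamma k})$, uniformly in the true and the largest dimension. When the unknown prior variance $c$ exceeds a threshold set by $\gamma$, we give a rule whose worst-case probability of underfitting by $k$ or more is at most a constant times
$$k^{\max\{\theta/4,\,(\theta-1)/2\}}\,e^{-\theta\gamma k}.$$
Here $\theta$ is an explicit function of $c$ and $\gamma$, and there is an extra logarithm at $\theta=2$. No rule achieves a smaller order except on a Lebesgue null set of $c$. The power of $k$ disappears when $c$ is known, so it is the price of empirical Bayes. The same rule has the best possible underfitting exponent under every i.i.d. prior, normal or not.

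## 1 Introduction

This paper takes up a question left by Mukhopadhyay and Ghosh (2003), referred to below as [11]. They work with nested models in the parametric empirical Bayes (PEB) framework of George and Foster (2000). Neighbouring models cannot be told apart there, so they call a rule consistent if it is unlikely to miss the true dimension by much. Their Proposition 3.1 gives $1<\lambda<1+rc$ as the range of consistent penalty coefficients, where $r$ is the number of replicates. Their Section 4 shows that estimating $c$ is delicate when the true dimension is unknown.

We ask how small the probability of missing by $k$ dimensions can be made, and what part of it is due to not knowing $c$. Our main result is a lower bound for all selection rules, together with a rule attaining it up to a constant factor. Constant penalties are exponentially far from the bound. With $r=1$ and $c=3$, a case simulated in [11], AIC has underfitting exponent $0.097$. At the same overfitting exponent, the best possible value is $0.252$.

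Once the coefficients are integrated out, the true dimension is a change point, and the closest earlier work is on that problem. For two known densities, Hinkley (1970), Borovkov (1999) and Fotopoulos, Jandhyala and Khapalova (2010) study the error of the maximum likelihood estimate. Hu and Rukhin (1995) bound the probability of an exact hit, and Rukhin (1997) considers asymmetric losses. Yadav, Cadir, Shkel and Gastpar (2026) give a minimax lower bound at each fixed tolerance in terms of Chernoff information.

With unknown means, Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) obtain exponential tails that are optimal up to constants in the exponent. He, Zhang and Tan (2020) treat unknown distributions on the logarithmic scale, with training samples. I know of no earlier result giving the polynomial cost of an unknown parameter for these tails.

Several ideas below are borrowed. Fixing one error exponent and optimizing the other for all alternatives at once goes back to Hoeffding (1965), and in order estimation to Merhav, Gutman and Ziv (1989). The link between testing exponents and Rényi divergences is due to Csiszár (1995). Our rule inverts tests, as confidence sets for a change point do (Siegmund (1988)), and the tests use the mixture martingales of Robbins (1970). The count of distinguishable parameter values in the lower bound is in the spirit of Pollak (1978) and Rissanen (1984).

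Section 2 sets up the problem. Section 3 gives the rule and Section 4 the lower bound. Section 5 drops normality of the prior, and Section 6 has numerical values and comments.

## 2 Rates of Consistency for 0-1 Loss

We observe $Y_{ij}=\beta_i+\epsilon_{ij}$ for $i\le p$, $j\le r$, with i.i.d. $N(0,\sigma^2)$ errors and $\sigma$ known. Model $M_q$, $0\le q\le p$, says that $\beta_i=0$ for $i>q$. Put
$$X_i=\sqrt r\,\bar Y_i/\sigma,\qquad SS_q=\sum_{i\le q}X_i^2 .$$
Under $M_q$ let $\beta_1,\dots,\beta_q$ be i.i.d. from a prior $G$ other than the point mass at zero. Then the $X_i$ are independent, with a density $g$ for $i\le q$ and the $N(0,1)$ density $f$ for $i>q$. Call this law $P_{q,G}$.

For the prior $N(0,c\sigma^2)$ of [11], $g$ is $N(0,v)$ with $v=1+rc$. We then write $v$ in place of $G$, and $L_{q,v}$ for the joint density.

A rule specifies, for each $p$, a possibly randomized function $\hat q$ of $(X_1,\dots,X_p)$ with values in $\{0,\dots,p\}$. The residuals $Y_{ij}-\bar Y_i$ only supply randomization, so rules that use them are covered.

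**Definition.** A rule has *level* $\gamma$ at $G$ if there are finite $A$ and $q_1$ such that
$$P_{q,G}(\hat q\ge q+k)\le Ae^{-\gamma k}\qquad\text{for all }k\ge1,\ p\ge q\ge q_1. \tag{1}$$
Its *underfitting probability* is
$$U_G(k)=\sup_{p\ge q}P_{q,G}(\hat q\le q-k).$$

A rule with a positive level and $U_G(k)\to0$ is consistent in the sense of [11], with their tolerance $k$ independent of $p$ and $q$. Throughout we fix $\lambda>1$ and write
$$I(x)=\tfrac12(x-1-\log x),\qquad \gamma=I(\lambda).$$
Every $\gamma>0$ arises in this way. The following standard calculation is our benchmark.

**Proposition 2.1.** *The maximizer of $SS_q-\lambda q$ has level $\gamma$ at every prior, and no higher level. For $v>\lambda$ it has $U_v(k)=\exp\{-kI(\lambda/v)+o(k)\}$.*

**Proof.** For the upper bounds, sum the Chernoff bounds for $P(\chi^2_n\ge\lambda n)$ and $P(v\chi_n^2\le\lambda n)$ over $n\ge k$.

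For the lower bounds, consider $k$ continuous i.i.d. variables. If their sum has a given sign, then almost surely some cyclic shift has all partial sums of that sign. So the latter event, without a shift, has at least $1/k$ times the probability of the former. Apply this and Cramér's theorem to the variables $X_i^2-\lambda$. For underfitting take $p=q=k$. For overfitting fix $q$, take $p=q+k$, read the last $k$ variables backwards, and also require $X_i^2>\lambda$ for $i\le q$. ∎

To describe the optimal rate, let
$$F(z)=\frac{2\gamma-\log(1-z)}{z},\qquad F'(z)=\frac{2\{I(1/(1-z))-\gamma\}}{z^2},\qquad 0<z<1 .$$
Thus $F$ decreases from $\infty$ to a minimum at $1-1/\lambda$ and then increases to $\infty$. For $v>\lambda$ put $a=1-1/v$. Let $u=u(v)<1-1/\lambda$ be the other solution of $F(u)=F(a)$, and set
$$w=\frac1{1-u}\in(1,\lambda),\qquad \theta=\frac au-1. \tag{2}$$
The function $u$ is smooth with $u'<0$. Hence $\theta$ increases strictly from $0$ to $\infty$ on $v>\lambda$. For $v\le\lambda$ put $u(v)=1-1/\lambda$.

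The log likelihood ratio of $N(0,1/(1-z))$ to $f$ is
$$l_z(x)=\tfrac12\log(1-z)+\tfrac12zx^2=\gamma+\tfrac12z\{x^2-F(z)\}.$$
So $l_a-\gamma=(1+\theta)(l_u-\gamma)$. If $h$ is the $N(0,w)$ density, this says
$$h/g=\exp\{\theta(\gamma-l_u)\}. \tag{3}$$
Taking logarithms and integrating against $h$ gives
$$\theta\gamma=I(w/v)+\theta I(w)>I(\lambda/v), \tag{4}$$
because $w<\lambda<v$. Thus $\theta\gamma$ always exceeds the exponent in Proposition 2.1. Finally, let
$$\rho_\theta(k)=\begin{cases}k^{\theta/4},&\theta<2,\\ k^{1/2}\log(k+1),&\theta=2,\\ k^{(\theta-1)/2},&\theta>2.\end{cases}$$

We use Ville's inequality several times: a nonnegative supermartingale starting at a value at most 1 reaches $x>0$ with probability at most $1/x$.

## 3 A New PEB Rule

For each $s$ we measure the evidence against $M_s$ in $X_{s+1},\dots,X_p$. The alternative is chosen using $X_1,\dots,X_s$.

Let $\hat u_s=u(SS_s/s)$, with $\hat u_0=1-1/\lambda$. For $s\geq 1$ this is $u(1+r\hat c_s)$, where $\hat c_s$ is the conditional maximum likelihood estimate of [11]. Let $\pi_s$ be the Cauchy density with centre $\hat u_s$ and scale $(s+1)^{-1/2}$.

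Let $\xi_1,\xi_2,\dots$ list all step functions with finitely many rational breakpoints, positive rational values, and $\int\xi_jf\le1$. For $t\ge s$ define
$$B'_{s,t}=\int_0^1\exp\Big\{\sum_{i=s+1}^tl_z(X_i)\Big\}\pi_s(z)\,dz,\qquad B''_{s,t}=\sum_{j\ge1}2^{-j}\prod_{i=s+1}^t\xi_j(X_i),$$
$$B_s=\max\Big\{1,\ \max_{s\le t\le p}\tfrac12(B'_{s,t}+B''_{s,t})\Big\}.$$
The rule is
$$q^*=\Big\lfloor\min_{0\le s\le p}\{s+\gamma^{-1}\log B_s\}\Big\rfloor. \tag{5}$$
It selects the *minimum value* of the criterion, where a penalized likelihood rule would select the optimizing index. Since $B_p=1$, we have $0\le q^*\le p$. The term $B''$ is needed only in Section 5.

**Theorem 3.1.** *(a) For every fixed $\beta$ in $M_q$, and so under every prior, $P(q^*\ge q+k)\le e^{-\gamma k}$ for all $k\ge1$.*

*(b) For each $v>\lambda$ there is $C=C(v,\lambda)$ such that, for all $p\ge q$ and $k\ge1$,*
$$P_{q,v}(q^*\le q-k)\le C\rho_\theta(k)e^{-\theta\gamma k}.$$
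*If $q\ge Ck$, the factor $\rho_\theta(k)$ can be omitted.*

**Proof.** Given $X_1,\dots,X_q$, the sequence $\frac12(B'_{q,t}+B''_{q,t})$, $t\ge q$, is a nonnegative supermartingale starting at a value at most 1. The event $q^*\ge q+k$ forces $B_q\ge e^{\gamma k}$. This proves (a).

For (b) we may take $k\ge3$. Constants depend only on $v$ and $\lambda$. If $q^*\le q-k$, then for some $s=q-n$ with $k\le n\le q$,
$$\max(B'_{s,q},B''_{s,q})\le2e^{\gamma(n-k+1)}. \tag{6}$$

We first bound $B'_{s,q}$ from below. Put
$$\ell(z)=\sum_{i=s+1}^ql_z(X_i),\qquad \varepsilon=\tfrac12\min(u,1-u),\qquad Z_s=1+(s+1)(\hat u_s-u)^2 .$$
On one of the two intervals of length $\varepsilon(q+1)^{-1/2}$ with endpoint $u$, we have $\ell'(u)(z-u)\ge0$. There $\ell''\ge-n/(2\varepsilon^2)$, so $\ell(z)\ge\ell(u)-1/4$. On the same interval $\pi_s(z)\ge\sqrt{s+1}/(CZ_s)$. Hence
$$B'_{s,q}\ge\frac{e^{\ell(u)}}{CZ_s}\sqrt{\frac{s+1}{q+1}} .$$
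So (6) implies, for a constant $C_1\ge1$,
$$T_n:=\sum_{i=q-n+1}^q\{\gamma-l_u(X_i)\}\ge\gamma k-y_s,\qquad e^{y_s}=C_1Z_s\sqrt{\frac{q+1}{s+1}}. \tag{7}$$
Note that $Z_s$ is independent of $T_n$. Since $u(\cdot)$ is bounded and differentiable at $v$, we have $|\hat u_s-u|\le C|SS_s/s-v|$ for $s\geq 1$. Thus each moment of $Z_s$ is bounded uniformly in $s$.

Next we bound the tail of $T_n$. Put $\mu=\gamma-I(w)>0$ and $\kappa(x)=(1+|x|)^{-\theta-2}$, and note that $\kappa(x+y)\le\kappa(x)/\kappa(y)$. If the $X_i$ have density $h$, then $T_n$ is distributed as $n\mu-\frac12uw(\chi_n^2-n)$.

For $n\ge3$, the $\chi^2_n$ density at $x$ equals its maximum, which is $O(n^{-1/2})$, times $\exp\{-(n-2)I(x/(n-2))\}$. Also $I(x)\ge C^{-1}\min\{(x-1)^2,|x-1|\}$. So under $h$ the density of $T_n$ is at most $Cn^{-1/2}\kappa((x-n\mu)/\sqrt n)$. By (3), for every real $x$,
$$P_{q,v}(T_n\ge x)=E_h\big[e^{-\theta T_n};\,T_n\ge x\big]\le Ce^{-\theta x}n^{-1/2}\kappa\Big(\frac{x-n\mu}{\sqrt n}\Big). \tag{8}$$

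Apply (8) given $Z_s$, with $x=\gamma k-y_s$. Since $(q+1)/(s+1)\le n+1$, we have $0\le y_s/\sqrt n\le C+\log Z_s$, and so $1/\kappa(y_s/\sqrt n)\le CZ_s$. Taking expectations and summing over $n$ gives
$$P_{q,v}(q^*\le q-k)\le Ce^{-\theta\gamma k}\sum_{n=k}^q\omega_n\Big(1+\frac n{q-n+1}\Big)^{\theta/2},\qquad \omega_n=\frac1{\sqrt n}\,\kappa\Big(\frac{\gamma k-n\mu}{\sqrt n}\Big). \tag{9}$$

Let $n_0=\gamma k/\mu$. For $n>2n_0$ we have $\omega_n\le Cn^{-(\theta+3)/2}$, so these terms have a bounded sum. For $k\le n\le2n_0$ we have
$$\omega_n\le Ck^{-1/2}(1+|n-n_0|/\sqrt k)^{-2}.$$
These weights are at most $Ck^{-1/2}$ and have a bounded sum. Split them according to whether $j=q-n+1$ exceeds $\sqrt k$. Their contribution to the sum in (9) is then at most
$$Ck^{\theta/4}+Ck^{-1/2}\sum_{1\le j\le\sqrt k}(k/j)^{\theta/2}\le C\rho_\theta(k). \tag{10}$$
If $q\ge4n_0$, then $n/j\le1$ throughout this range and the contribution is bounded. ∎

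## 4 The Cost of Estimating c

The factor $\rho_\theta$ cannot be removed by a better estimate of $c$, or by any other change of rule.

**Theorem 4.1.** *Take any rule. For Lebesgue almost every $v>\lambda$ at which it has level $\gamma$,*
$$\limsup_{k\to\infty}\frac{U_v(k)}{\rho_\theta(k)e^{-\theta\gamma k}}>0. \tag{11}$$

The proof uses data that have variance $v$ on a short initial stretch, then the ambiguous variance $w$, and then variance 1.

Fix a compact interval $J\subset(\lambda,\infty)$, a number $\lambda_0$ with $1<\lambda_0<\min_Jw$, and $\eta\in(0,1)$. For a large integer $m$ put
$$m_v=\gamma m/I(w(v)),\qquad p=\lceil2\max_Jm_v\rceil,\qquad N=\lfloor\sqrt m\rfloor .$$
The ratio $m_v/m$ does not depend on $m$. On $J$ it exceeds 1 and has a continuous positive derivative in $v$.

For $0\le s<N$ and $v\in J$ define
$$W_t=\sum_{i=s+1}^tl_u(X_i),\qquad x_s=\gamma(m-s)+\log\Big(\eta\sqrt{\frac m{s+1}}\Big).$$
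Let $\tau=\tau_{s,v}$ be the first $t>s$ with $W_t\ge x_s$, or $p$ if there is none. Let $H_{s,v}$ be the probability law with density $e^{W_\tau}L_{s,v}$. Under it, $X_i$ given the past is centred normal. Its variance is $v$ for $i\le s$, $w$ for $s<i\le\tau$, and 1 for $i>\tau$.

Let $\hat s$ be the smallest maximizer of $SS_j-\lambda j$ over $0\le j<N$. Let $\hat t$ be that of $SS_j-\lambda_0j$ over $0\le j\le p$. Neither depends on $(s,v)$. Let $D_{s,v}$ be the event that all of the following hold:

(i) $\hat s=s$;

(ii) $|SS_s-sv|\le K\sqrt s$;

(iii) $x_s\le W_\tau\le x_s+K$;

(iv) $|\tau-m_v|\le K\sqrt m$ and $|\hat t-m_v|\le K\sqrt m$.

We need one fact about these events, which is proved after the theorem.

**Proposition 4.1.** *There are $b>0$ and $K<\infty$, not depending on $\eta$, such that $H_{s,v}(D_{s,v})\ge b$ for all $v\in J$, $0\le s<N$ and $m\ge m_0(\eta)$.*

**Proof of Theorem 4.1.** All probabilities involved are continuous in $v$, so the set where the rule has level $\gamma$ and (11) fails is Borel. Suppose it has positive measure. Only one $v$ has $\theta=2$. By countable additivity and Egorov's theorem, there is then a set $V$ of measure $|V|>0$ with these properties:

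- $V$ lies in a compact interval $J\subset(\lambda,\infty)$ on which $\theta\ne2$.
- The bound (1) holds on $V$ with common $A$ and $q_1$.
- The ratio in (11) tends to zero uniformly on $V$.

Use the construction above with this $J$, and let $s$ range over $q_1\le s<N$. Put $R=\{\hat q>m\}$. Constants $C$ do not depend on $m,s,v$ or $\eta$.

*The overfitting constraint.* Fix $s$. Choose $V_s\subset V$ with at most $C\sqrt{s+1}$ points, such that each $v\in V$ is within $(s+1)^{-1/2}$ of some $v'\in V_s$. For such a pair, (ii) gives
$$\log\frac{L_{s,v}}{L_{s,v'}}=sI(v/v')+\tfrac12(SS_s-sv)\Big(\frac1{v'}-\frac1v\Big)\le C .$$
For given data, the condition on $\hat t$ in (iv) confines $v$ to an interval of length at most $Cm^{-1/2}$. Therefore, pointwise,
$$\int_V1_{D_{s,v}}L_{s,v}\,dv\le Cm^{-1/2}\sum_{v'\in V_s}L_{s,v'} .$$
Integrate this over $R$, and use (iii) and (1). We get
$$\int_VH_{s,v}(R\cap D_{s,v})\,dv\le Ce^{x_s}\sqrt{\frac{s+1}m}\;e^{-\gamma(m-s)}=C\eta. \tag{12}$$

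*The underfitting constraint.* Fix $v\in V$. On $D_{s,v}\cap\{\tau_{s,v}=t\}$, (3) and (iii) give
$$\frac{dP_{t,v}}{dH_{s,v}}=e^{\theta\{W_t-\gamma(t-s)\}}\ge\eta^\theta\Big(\frac m{s+1}\Big)^{\theta/2}e^{-\theta\gamma(t-m)} .$$
By (i), the events $D_{s,v}$ are disjoint for different $s$. Summing over $s$ and $t$,
$$\eta^\theta\sum_s\Big(\frac m{s+1}\Big)^{\theta/2}H_{s,v}(R^c\cap D_{s,v})\le\sum_{|t-m_v|\le K\sqrt m}e^{\theta\gamma(t-m)}P_{t,v}(\hat q\le m). \tag{13}$$
Each probability on the right is at most $U_v(t-m)$, and $m/C\le t-m\le Cm$. So the right side is $o(\sqrt m\,\rho_\theta(m))$, uniformly on $V$.

*Combining the two.* Put
$$\nu_v(s)=\frac{\{m/(s+1)\}^{\theta/2}}{\sqrt m\,\rho_\theta(m)}=\begin{cases}m^{-1/2}\{\sqrt m/(s+1)\}^{\theta/2},&\theta<2,\\ (s+1)^{-\theta/2},&\theta>2.\end{cases}$$
On $J$, $\theta$ stays in a compact set on one side of 2. In either case there is $b'>0$, independent of $\eta$, such that for large $m$
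$$\sum_s\sup_{v\in J}\nu_v(s)\le C,\qquad \inf_{v\in J}\sum_s\nu_v(s)\ge b' .$$
Proposition 4.1, (12) and (13) now give, as $m\to\infty$ with $\eta$ fixed,
$$bb'|V|\le\int_V\sum_s\nu_v(s)H_{s,v}(D_{s,v})\,dv\le C\eta+o(1).$$
This is false for small $\eta$. ∎

**Proof of Proposition 4.1.** Take $m$ so large that $|x_s-\gamma m|\le(\gamma+1)\sqrt m$ for all $s<N$. All bounds in probability below are then uniform in $s$, $v$ and $\eta$. Realize $H_{s,v}$ by drawing an infinite $N(0,w)$ sequence after index $s$, and replacing its terms after $\tau$ by fresh $N(0,1)$ variables.

The walk $W_t$ formed from the infinite sequence has drift $I(w)>0$. By Kolmogorov's inequality,
$$\max_{s\le t\le p}|W_t-(t-s)I(w)|=O_P(\sqrt m).$$
So it first reaches $x_s$ at time $m_v+O_P(\sqrt m)$. With probability tending to one, this time lies strictly between $N$ and $p$, and hence equals $\tau$.

Lorden (1970) shows that a random walk with i.i.d. steps $\zeta$ of positive mean has expected overshoot at most $E(\zeta^+)^2/E\zeta$ over any nonnegative level. Thus $W_\tau-x_s=O_P(1)$. Chebyshev's inequality handles (ii).

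The compensator of $SS_t-\lambda_0t$ rises by at least $w-\lambda_0$ per step up to $\tau$, and falls by $\lambda_0-1$ per step afterwards. The martingale part is $O_P(\sqrt m)$ uniformly over $t\le p$, by Doob's inequality. Hence $\hat t=\tau+O_P(\sqrt m)$. So the probability of (ii)–(iv) can be made as close to one as we wish, by taking $K$ and then $m$ large.

On $\{\tau\ge N\}$, (i) holds if the partial sums of $X_i^2-\lambda$ stay positive when read backwards from $s$, and stay negative when read forwards from $s+1$ in the infinite sequence. These two events are independent. With $\zeta_i$ i.i.d. $\chi_1^2$, their joint probability is at least
$$P\Big(\sum_{i\le n}(\zeta_i\min J-\lambda)>0\ \ \forall n\ge1\Big)\,P\Big(\sum_{i\le n}(\zeta_i\max_Jw-\lambda)<0\ \ \forall n\ge1\Big).$$
This is positive because $\max_Jw<\lambda<\min J$. Call it $2b$, and choose $K$ so that, for large $m$, the other conditions fail with probability at most $b$. ∎

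**Remark 4.1.** For comparison, suppose $v>\lambda$ is known. In the definition of $B_s$, replace $\frac12(B'_{s,t}+B''_{s,t})$ by $\exp\sum_{i=s+1}^tl_u(X_i)$. Part (a) of Theorem 3.1 still holds. Underfitting by $k$ now requires $T_n\ge\gamma(k-1)$ for some $n$. By (3), $e^{\theta T_n}$ is a martingale of mean one, so
$$U_v(k)\le e^{-\theta\gamma(k-1)} .$$
This shows that the exceptional set in Theorem 4.1 need not be empty.

No rule of level $\gamma$ at $v$ has $U_v(k)=o(e^{-\theta\gamma k})$. To see this, repeat the proof at the single value $v$, with $x_s=\gamma(m-s)+\log\eta$. Conditions (iii) and (1) give $H_{s,v}(R\cap D_{s,v})\le Ae^K\eta\le b/2$ for small $\eta$. The right side of (13) is then at least $\eta^\theta(N-q_1)b/2$, and it has only $O(\sqrt m)$ terms. So the factor $\rho_\theta(k)$ is due entirely to not knowing $c$.

## 5 Arbitrary Priors and Asymptotic Performance

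As [11] points out, PEB methods depend on the assumed form of the prior. For the rule (5), the optimality of the exponent does not.

Write $\mathrm{KL}$ for Kullback–Leibler divergence. For a general prior $G$, consider the Rényi divergence
$$\Gamma(\alpha)=-\frac1{1-\alpha}\log\int f^{1-\alpha}g^\alpha,\qquad0<\alpha<1 .$$
Since $f$ and $g$ are positive and distinct, $\Gamma$ increases continuously and strictly from 0 to $\mathrm{KL}(g\|f)\le\infty$; see van Erven and Harremoës (2014).

If $\mathrm{KL}(g\|f)>\gamma$, let $\theta_G=(1-\alpha)/\alpha$, where $\Gamma(\alpha)=\gamma$. Otherwise let $\theta_G=0$. For a normal prior with $v>\lambda$, (3) shows that $\alpha=u/a$, so $\theta_G=\theta$.

**Theorem 5.1.** *(a) For every prior $G$, the rule $q^*$ satisfies*
$$\lim_{k\to\infty}-k^{-1}\log U_G(k)=\theta_G\gamma .$$
*(b) If a rule has level $\gamma$ at even one prior, then for every prior $G$,*
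$$\limsup_{k\to\infty}-k^{-1}\log U_G(k)\le\theta_G\gamma .$$
*If moreover $\mathrm{KL}(g\|f)<\gamma$, then $P_{p,G}(\hat q\le p-k)\to1$ as $p\to\infty$, for every $k$.*

**Proof.** For $\alpha\in(0,1)$ let $h_\alpha$ be the density proportional to $f^{1-\alpha}g^\alpha$. Direct substitution gives the analogue of (3),
$$h_\alpha/g=\big(e^{\Gamma(\alpha)}f/h_\alpha\big)^{(1-\alpha)/\alpha}. \tag{14}$$

We begin with (b). Let (1) hold at $G_0$, and put $s=q_1$ and $p=s+n$. Take any $\alpha$ with $\gamma'=\Gamma(\alpha)<\gamma$, and put $\theta'=(1-\alpha)/\alpha$. The numbers $K_0=\mathrm{KL}(h_\alpha\|f)$ and $K_1=\mathrm{KL}(h_\alpha\|g)$ are positive. They are finite because $\log(g/f)$ has a moment generating function near zero under $h_\alpha$. By (14), $K_1=\theta'(\gamma'-K_0)$.

Let $H$ agree with $P_{s,G_0}$ on the first $s$ coordinates and make the other $n$ i.i.d. $h_\alpha$, independently of those. Under $H$, the law of large numbers gives
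$$\log\frac{dH}{dP_{s,G_0}}=nK_0+o_P(n),\qquad\log\frac{dH}{dP_{p,G}}=nK_1+o_P(n).$$
Put $j=\lceil nK_0/\gamma'\rceil$. Since $\gamma>\gamma'$, the first relation and (1) give $H(\hat q\ge s+j)\to0$. The second then gives
$$P_{p,G}(\hat q<s+j)\ge e^{-nK_1-o(n)} .$$
This event is underfitting by at least $n-j+1=nK_1/(\theta'\gamma')+O(1)$. As $U_G$ is nonincreasing, the upper limit in (b) is at most $\theta'\gamma'$. Now let $\alpha$ increase to the root of $\Gamma(\alpha)=\gamma$, or to 1 if there is no root.

For the last assertion, under $P_{p,G}$ the log likelihood ratio to $P_{s,G_0}$ is $n\,\mathrm{KL}(g\|f)+o_P(n)$. On the other hand $P_{s,G_0}(\hat q>p-k)\le Ae^{-\gamma(n-k+1)}$. So $P_{p,G}(\hat q>p-k)\to0$.

For (a), it remains to bound $U_G$ from above when $\theta_G>0$. Let $\Gamma(\alpha)=\gamma$, let $\xi=h_\alpha/f$, and take any $\theta'\in(0,\theta_G)$. By (14) and strict Jensen's inequality,
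$$\int\xi f=1,\qquad\int(e^\gamma/\xi)^{\theta'}g<1. \tag{15}$$
Some $\xi_j$ also satisfies the inequality in (15). Indeed, clip $\xi$ to $[\varepsilon,1/\varepsilon]$. Both integrals converge as $\varepsilon\to0$, by domination with $\xi+1$ and $\xi^{-\theta'}+1$. Next approximate the clipped function, which is continuous, pointwise by rational step functions with values in $[\varepsilon/2,2/\varepsilon]$. Finally divide by a rational close to 1 to make the first integral at most 1.

For this $j$, the products $\prod_{i=q-n+1}^q\{e^\gamma/\xi_j(X_i)\}^{\theta'}$ form a supermartingale in $n\le q$ under $P_{q,G}$. If $q^*\le q-k$, then (6) shows that one of them is at least $\{2^{-j-1}e^{\gamma(k-1)}\}^{\theta'}$. Hence
$$U_G(k)\le2^{(j+1)\theta'}e^{-\theta'\gamma(k-1)} .$$
Since $\theta'<\theta_G$ was arbitrary, (a) follows. ∎

**Remark 5.1.** Part (b) explains why we did not let $\gamma$ vary with $c$: a level achieved at one prior limits the underfitting exponent at all priors.

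It also shows that the restriction $\lambda<1+rc$ in [11] is not peculiar to constant penalties. For a normal prior, $\mathrm{KL}(g\|f)=I(1+rc)$. So every rule of level $I(\lambda)$ is inconsistent when $1+rc<\lambda$. In particular, a rule that is consistent for all $c>0$ has no positive level.

## 6 Numerical Values and Discussion

Table 1 compares AIC with the optimum at the same level. The entries are computed from (2).

| $c$ | $\theta$ | Exponent of AIC | Optimal exponent $\theta\gamma$ | Power of $k$ in $\rho_\theta$ |
|---|---|---|---|---|
| 1.5 | 0.48 | 0.012 | 0.073 | 0.12 |
| 2 | 0.91 | 0.036 | 0.139 | 0.23 |
| 3 | 1.64 | 0.097 | 0.252 | 0.41 |
| 5 | 2.77 | 0.216 | 0.425 | 0.89 |
| 10 | 4.58 | 0.443 | 0.703 | 1.79 |

Table 1: Underfitting rates for $r=1$, $\lambda=2$, $\gamma=0.153$.

The sum (10) has a simple interpretation. When the data show only $s$ clearly nonzero coefficients, they determine $c$ to about $s^{-1/2}$. The ambiguous stretch that follows has length of order $k$ and distinguishes values $k^{-1/2}$ apart. The permitted overfitting probability must therefore be shared among about $(k/s)^{1/2}$ alternatives, which multiplies the underfitting probability by $(k/s)^{\theta/2}$. In the worst case $s$ ranges over $1,\dots,\sqrt k$. Values of order $\sqrt k$ dominate when $\theta<2$, and bounded values dominate when $\theta>2$.

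These results concern large errors, and we do not claim that $q^*$ beats the rules of [11] for small $k$. The constants have not been optimized. The lower bound (11) is an upper limit in $k$ and holds for almost every $c$, so it does not settle the logarithm at the single value where $\theta=2$. For nonnormal priors we have determined the exponent only.
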